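# The Price of Parameter-Free Justice Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Justice Pursuit (JP) recovers a sparse signal of length $N$ from $M$ measurements with $\kappa$ gross errors, and has no tuning parameter. Its guarantee spends about $\log(N/M)$ measurements on each error, although the errors do not lie in the signal space. We show that this cost is unavoidable for well-conditioned matrices. As $N/M\to\infty$, for every unit-norm tight frame with the restricted isometry property of order $\log^6(N/M)$, JP fails once $\kappa$ exceeds $(1+o(1))M/(2\log(N/M))$. It fails for every signal, every noise basis, every noise support, and almost every pattern of noise signs. If the lower frame bound is only $\alpha N/M$, with $1/\log(N/M)\ll\alpha\le1$, the limit is divided by $\alpha$. For sufficiently sparse signals we construct restricted isometries that attain this limit, including its constant, against adversarial errors.**

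## I. Introduction

In compressive sensing (CS), a $K$-sparse signal $\mathbf x\in\mathbb R^N$ is observed through an $M\times N$ matrix $\Phi$. Laska, Davenport, and Baraniuk [1] model shot noise, hum, and similar disturbances by

$$\mathbf y=\Phi\mathbf x+\Omega\mathbf e,\tag{1}$$

where $\Omega$ has $L\le M$ orthonormal columns and $\mathbf e$ is $\kappa$-sparse. Their decoder, *Justice Pursuit* (JP), is the case $\lambda=1$ of

$$\min_{\mathbf x',\mathbf e'}\ \lambda\|\mathbf x'\|_1+\|\mathbf e'\|_1\quad\text{s.t.}\quad\Phi\mathbf x'+\Omega\mathbf e'=\mathbf y.\tag{2}$$

The same program appeared earlier in face recognition [2]. For $\Phi$ with independent $\mathcal N(0,1/M)$ entries, [1] proves exact recovery when

$$M\ge C(K+\kappa)\log\frac{N+L}{K+\kappa}.\tag{3}$$

In (3), each error costs as much as a signal coefficient, even when it has far fewer possible locations. Li [3] removed the logarithmic cost per error for Gaussian matrices by taking $\lambda$ of order $\sqrt{\log(N/M)}$. We ask whether a better sensing matrix can remove it from JP itself, with the columns kept near unit norm. The usual lower bound for recovering all $(K+\kappa)$-sparse vectors [4] does not answer this question, because it lets all $K+\kappa$ nonzeros lie in the signal.

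The answer depends on the smallest singular value of $\Phi$. Suppose that

$$\Phi\Phi^T\succeq\alpha\frac NM I.\tag{4}$$

For unit-norm columns we have $\alpha\le1$, and $\alpha=1$ is possible exactly for tight frames. Let $N/M\to\infty$, with $K\ge\log^6(N/M)$, $K\log(eN/K)=o(M)$, and $1/\log(N/M)\ll\alpha\le1$. We prove that, over all restricted isometries of order $K$ satisfying (4), the largest number of errors JP can correct is

$$(1+o(1))\,\frac{M}{2\alpha\log(N/M)}.\tag{5}$$

The impossibility half of (5) is our main result. It has the following features:

1) it holds for *every* matrix in the class, random or deterministic;
2) it holds for *every* signal, noise basis, and noise support;
3) it holds even if the support is known and $\Omega$ contains only those $\kappa$ columns;
4) it needs no adversary, since random noise signs suffice.

Section II collects the background. Section III proves the lower bound on the number of measurements, and Section IV gives the matching construction. Section V discusses consequences and limitations.

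## II. Background

All vectors are real and all logarithms are natural. The columns of $\Phi$ are denoted by $\phi_j$. The matrix $\Phi$ has the *restricted isometry property* (RIP) of order $K$ with constant $\delta\in(0,1)$ if

$$(1-\delta)\|\mathbf x\|_2^2\le\|\Phi\mathbf x\|_2^2\le(1+\delta)\|\mathbf x\|_2^2$$

for all $K$-sparse $\mathbf x$. Our lower bound uses only the right-hand inequality, at a small order. For $\ell\ge1$ and $\Lambda\ge e^\ell$, call $\Phi$ *$(\Lambda,\ell)$-regular* if $\Phi\Phi^T\succeq\Lambda I$ and

$$\|\Phi\mathbf x\|_2^2\le2\|\mathbf x\|_2^2\quad\text{whenever }\|\mathbf x\|_0\le s:=\lceil\ell^6\rceil.\tag{6}$$

For example, a unit-norm tight frame is $(N/M,\log(N/M))$-regular if it has the RIP of order $\lceil\log^6(N/M)\rceil$. By Gershgorin's theorem, coherence at most $\log^{-6}(N/M)$ is also sufficient.

Transposing (6) gives

$$\sum_{j\in T}\langle\phi_j,\mathbf v\rangle^2\le2\|\mathbf v\|_2^2\qquad(|T|\le s,\ \mathbf v\in\mathbb R^M).\tag{7}$$

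In particular, fewer than $s$ indices satisfy $\langle\phi_j,\mathbf v\rangle^2>2\|\mathbf v\|_2^2/s$. The critical noise sparsity will be

$$\kappa_0:=\frac{N}{2\Lambda\ell}.$$

Taking the trace of $\Phi\Phi^T$ gives $M\Lambda\le2N$, that is,

$$M\le4\ell\kappa_0.\tag{8}$$

The cost of explaining a measurement vector as a signal is the *quotient norm*

$$\|\mathbf w\|_\Phi:=\min\{\|\mathbf c\|_1:\Phi\mathbf c=\mathbf w\}.$$

We use the following standard results.

- *Bounded differences* [5]. If $F$ is a function of $\kappa$ independent signs, and flipping one sign changes $F$ by at most $1$, then $\mathbb P(F\le\mathbb EF-t)\le e^{-2t^2/\kappa}$.
- *Gaussian concentration* [4, 5]. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. For $n\le N$, the least singular value of a standard Gaussian $n\times N$ matrix is below $\sqrt N-\sqrt n-t$ with at most the same probability.
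- *Gordon's inequality* [6], in the form given in [7]. Let $G,\mathbf g,\mathbf h$ have independent standard Gaussian entries. Let $\mathbf u$ and $\mathbf z$ range over compact sets, and let $f$ be continuous. Then for every $t$,

$$\mathbb P\Big(\min_{\mathbf u}\max_{\mathbf z}\big\{\mathbf z^TG\mathbf u+f(\mathbf u,\mathbf z)\big\}<t\Big)\le2\,\mathbb P\Big(\min_{\mathbf u}\max_{\mathbf z}\big\{\|\mathbf u\|_2\,\mathbf g^T\mathbf z+\|\mathbf z\|_2\,\mathbf h^T\mathbf u+f(\mathbf u,\mathbf z)\big\}\le t\Big).$$

## III. A limit on Justice Pursuit for every regular matrix

JP fails when the noise is cheaper to explain with the columns of $\Phi$ than with those of $\Omega$. Let $U$ consist of $\kappa$ columns of $\Omega$, and let $\boldsymbol\varepsilon\in\{\pm1\}^\kappa$. We want to show that $\|U\boldsymbol\varepsilon\|_\Phi<\kappa$. For a unit-norm tight frame, the pseudoinverse gives only $\|U\boldsymbol\varepsilon\|_\Phi\le\sqrt{\kappa M}$, which is never enough. We will gain a factor of $\sqrt{2\log(N/M)}$.

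For Gaussian matrices, a gain of this order is the $\ell_1$-quotient property of Gluskin [8] and Wojtaszczyk [9]. Versions are known for sub-Gaussian entries [10] and for heavy-tailed independent columns [11], and all of these rely on independence. For subsampled orthonormal systems, Brugiapaglia and Adcock [12] work through the least singular value, which does not give the logarithmic gain. Sharp analyses of corrupted sensing are available for Gaussian or randomly rotated models [13, 14]. Universality theorems for nearly deterministic matrices [15, 16] keep $M/N$ fixed and impose quantitative pseudorandomness conditions. In contrast, we assume only regularity, and the noise subspace may be chosen after $\Phi$.

Our tool is the Riesz product, familiar from the theory of Sidon sets [17]. It has a large linear part but expected absolute value one. A direct second-moment estimate would lose a factor of two in (5), so we stop the product when it becomes large. Truncation and moments of order just above one are standard devices for multiplicative martingales; see [18].

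Let $\boldsymbol\varepsilon$ be uniform on $\{\pm1\}^\kappa$, and let $k_1,\dots,k_\kappa$ be an independent, uniformly random ordering of $1,\dots,\kappa$. Fix $\eta\in(0,1/8]$ and set

$$\beta^2=2(1-4\eta)\ell,\qquad D=e^{(1-\eta)\ell}.$$

For $\mathbf b\in\mathbb R^\kappa$ and $0\le m\le\kappa$, define

$$R_m(\mathbf b)=\prod_{i\le m}(1+b_{k_i}\varepsilon_{k_i}),\qquad W_m(\mathbf b)=R_m(\mathbf b)\,\mathbf 1\{\tau>m\},$$

where $\tau=\tau(\mathbf b)$ is the first $m$ with $R_m(\mathbf b)>D$, or $\infty$ if there is none.

**Lemma 1.** *Suppose that $\mathbf b$ and $\mathbf b'$ have $\ell_2$ norm at most $\beta$ and $\ell_\infty$ norm at most $\eta$. Then for $0\le m\le\kappa$:*

*(i) the variable $1+\sum_{i\le m}b_{k_i}\varepsilon_{k_i}W_{i-1}(\mathbf b)$ is nonnegative and has mean $1$;*

*(ii) $0\le W_m(\mathbf b)\le D$ and $1-e^{-\eta^2\ell}\le\mathbb EW_m(\mathbf b)\le1$;*

*(iii) $\mathbb E[W_m(\mathbf b)W_m(\mathbf b')]\le\exp(m\langle\mathbf b,\mathbf b'\rangle/\kappa)$.*

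*Proof:* Given the ordering, $R_m$ is a positive martingale with mean $1$. The variable in (i) telescopes to the stopped martingale $R_{m\wedge\tau}$, which proves (i).

In (ii), only the lower bound on the mean needs an argument. Since $R_m^{1+\eta}$ is a submartingale,

$$1-\mathbb EW_m=\mathbb E[R_\tau\mathbf 1\{\tau\le m\}]\le D^{-\eta}\,\mathbb ER_{m\wedge\tau}^{1+\eta}\le D^{-\eta}\,\mathbb ER_\kappa^{1+\eta}.$$

For $|t|\le\eta$, Taylor's theorem gives

$$(1+t)^{1+\eta}\le1+(1+\eta)t+\frac{\eta(1+\eta)}{2(1-\eta)}t^2.$$

By independence of the signs,

$$\mathbb ER_\kappa^{1+\eta}\le\exp\Big(\frac{\eta(1+\eta)(1-4\eta)}{1-\eta}\,\ell\Big)\le e^{\eta(1-2\eta)\ell}.$$

Multiplying by $D^{-\eta}=e^{-\eta(1-\eta)\ell}$ proves (ii).

For (iii), use $W_m\le R_m$ and average over the signs to obtain the bound $\mathbb E\prod_{i\le m}(1+b_{k_i}b'_{k_i})$. This is the $m$th elementary symmetric mean of the positive numbers $1+b_kb'_k$. By Maclaurin's inequality it is at most $(1+\langle\mathbf b,\mathbf b'\rangle/\kappa)^m$, and (iii) follows. ∎

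We now attach two stopped products to each column of $\Phi$ and use them to represent the noise cheaply.

**Lemma 2.** *For every $\theta\in(0,1)$ there is an $\ell_0(\theta)$ with the following property. Let $\Phi$ be $(\Lambda,\ell)$-regular with $\ell\ge\ell_0(\theta)$. Let $U$ be any $M\times\kappa$ matrix with orthonormal columns, where $\kappa\ge\kappa_0$. Then*

$$\mathbb E\|U\boldsymbol\varepsilon\|_\Phi\le(1+\theta)\sqrt{\kappa\kappa_0}.\tag{9}$$

*Proof:* The parameter $\eta$ will be chosen in terms of $\theta$. Throughout, "large $\ell$" means large in terms of $\eta$ alone. Put

$$A=\Phi\Phi^T,\qquad P=\Phi^TA^{-1}\Phi,\qquad Q=\Phi^TA^{-1}U.$$

Then $P$ is an orthogonal projection of rank $M$, and $\Phi P=\Phi$, $\Phi Q=U$, $PQ=Q$. Also $Q^TQ=U^TA^{-1}U\preceq I/\Lambda$. Denote the columns of $Q$ by $\mathbf q_k$ and its rows by $\mathbf a_j=U^TA^{-1}\phi_j$.

*Step 1: Normalizing the rows.* Set

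$$\sigma_0=\eta\sqrt{\frac{\kappa}{\Lambda N}},\qquad\sigma_j=\|\mathbf a_j\|_2+\sigma_0,\qquad\mathbf b_j=\frac{\beta\mathbf a_j}{\sigma_j}\qquad(1\le j\le N).$$

Thus $\|\mathbf b_j\|_2\le\beta$. Since $\sum_j\|\mathbf a_j\|_2^2\le\kappa/\Lambda$, the Cauchy–Schwarz inequality gives

$$\sum_{j=1}^N\sigma_j\le(1+\eta)\sqrt{\kappa N/\Lambda}=(1+\eta)\sqrt{2\ell\kappa\kappa_0}.\tag{10}$$

For $\mathbf v\in\mathbb R^\kappa$, apply (7) to $A^{-1}U\mathbf v$, whose norm is at most $\|\mathbf v\|_2/\Lambda$. For all but fewer than $s$ indices $j$,

$$\langle\mathbf b_j,\mathbf v\rangle^2\le\frac{2\beta^2\|\mathbf v\|_2^2}{\sigma_0^2\Lambda^2s}\le\frac{8\|\mathbf v\|_2^2}{\eta^2\ell^4}.\tag{11}$$

Here we used $\beta^2\le2\ell$, $N/(\kappa\Lambda)\le2\ell$, and $s\ge\ell^6$.

We apply (11) twice. First take $\mathbf v$ to be each coordinate vector. For large $\ell$, it follows that the exceptional set $J=\{j:\|\mathbf b_j\|_\infty>\eta\}$ has at most $s\kappa\le sM$ elements. Next take $\mathbf v=\mathbf b_i$. For each $i$ there is then a set $T_i$ of fewer than $s$ indices such that

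$$\langle\mathbf b_i,\mathbf b_j\rangle^2\le\gamma^2:=\frac{16}{\eta^2\ell^3}\qquad(j\notin T_i).\tag{12}$$

*Step 2: An approximate representation.* Define

$$Y_{j,m}=\tfrac12\big(W_m(\mathbf b_j)+W_m(-\mathbf b_j)\big)\quad(j\notin J),\qquad Y_{j,m}=0\quad(j\in J).$$

Let $n=\lceil(1-\eta)\kappa\rceil$. Let $\boldsymbol\varepsilon'$ agree with $\boldsymbol\varepsilon$ at $k_1,\dots,k_n$ and vanish elsewhere. Define $\mathbf c\in\mathbb R^N$ by

$$c_j=\sum_{m=1}^na_{j,k_m}\varepsilon_{k_m}Y_{j,m-1}.$$

For $j\notin J$, apply Lemma 1(i) to $\mathbf b_j$ and $-\mathbf b_j$. It shows that $c_j$ is $\sigma_j/(2\beta)$ times a difference of two nonnegative variables of mean $1$. Hence $\mathbb E|c_j|\le\sigma_j/\beta$ for all $j$, and (10) gives

$$\mathbb E\|\mathbf c\|_1\le\frac{1+\eta}{\sqrt{1-4\eta}}\sqrt{\kappa\kappa_0}.\tag{13}$$

Let $\Delta_m$ be the diagonal matrix with entries $1-Y_{j,m}$, and put

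$$\mathbf d=Q\boldsymbol\varepsilon'-\mathbf c=\sum_{m=1}^n\varepsilon_{k_m}\Delta_{m-1}\mathbf q_{k_m}.$$

Then

$$\Phi(\mathbf c+P\mathbf d)=U\boldsymbol\varepsilon'.\tag{14}$$

It remains to show that the correction $P\mathbf d$ is small.

*Step 3: Using the random ordering.* The sign $\varepsilon_{k_m}$ is independent of the ordering and of the earlier signs. The cross terms therefore vanish, and

$$\mathbb E\|P\mathbf d\|_2^2=\sum_{m=1}^n\mathbb E\|P\Delta_{m-1}\mathbf q_{k_m}\|_2^2.$$

Given $(k_i,\varepsilon_{k_i})_{i<m}$, the matrix $\Delta_{m-1}$ is fixed and $k_m$ is uniform on $\kappa-m+1\ge\eta\kappa$ indices. So the $m$th term is at most $\mathbb E\|P\Delta_{m-1}Q\|_F^2/(\eta\kappa)$. Since $Q=PQ$ and $Q^TQ\preceq I/\Lambda$, we obtain

$$\mathbb E\|P\mathbf d\|_2^2\le\frac1{\eta\Lambda}\max_m\mathbb E\|P\Delta_mP\|_F^2.\tag{15}$$

*Step 4: Bounding the Frobenius norm.* Fix $m$ and write $Y_j=Y_{j,m}$. Since $\sum_jP_{ij}^2=P_{ii}$,

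$$\begin{aligned}\|P\Delta_mP\|_F^2&=\sum_{i,j}P_{ij}^2(1-Y_i)(1-Y_j)\\&=\sum_{i,j}P_{ij}^2(Y_iY_j-1)+2\sum_iP_{ii}(1-Y_i).\end{aligned}\tag{16}$$

We have $\sum_iP_{ii}=M$ and $P_{ii}\le\|\phi_i\|_2^2/\Lambda\le2e^{-\ell}$. By Lemma 1(ii) and $|J|\le sM$, the last term of (16) has mean at most $M(2e^{-\eta^2\ell}+4se^{-\ell})$.

For $j\notin T_i$, Lemma 1(iii) and (12) give $\mathbb EY_iY_j\le\cosh\gamma\le1+\gamma^2$ when $\ell$ is large. This bound is trivial if $i$ or $j$ lies in $J$. These pairs contribute at most $M\gamma^2$ to the mean of (16).

For $j\in T_i$, Lemma 1(ii) gives $\mathbb EY_iY_j\le D$. By (7),

$$\sum_{j\in T_i}P_{ij}^2=\sum_{j\in T_i}\langle\phi_j,A^{-1}\phi_i\rangle^2\le2\|A^{-1}\phi_i\|_2^2\le\frac{2P_{ii}}\Lambda.$$

These pairs contribute at most $2MD/\Lambda\le2Me^{-\eta\ell}$. Altogether, for large $\ell$,

$$\mathbb E\|P\Delta_mP\|_F^2\le M\Big(\frac{16}{\eta^2\ell^3}+2e^{-\eta\ell}+2e^{-\eta^2\ell}+4se^{-\ell}\Big)\le\frac{17M}{\eta^2\ell^3}.\tag{17}$$

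*Step 5: Conclusion.* Combine (15) and (17) with (8) and $N/\Lambda=2\ell\kappa_0$. For large $\ell$,

$$\mathbb E\|P\mathbf d\|_1\le\sqrt{N\,\mathbb E\|P\mathbf d\|_2^2}\le\sqrt{\frac{17NM}{\eta^3\Lambda\ell^3}}\le\kappa_0\sqrt{\frac{136}{\eta^3\ell}}\le\eta\sqrt{\kappa\kappa_0}.$$

Finally, $\mathbb E[\boldsymbol\varepsilon'\mid\boldsymbol\varepsilon]=(n/\kappa)\boldsymbol\varepsilon$. Jensen's inequality, (13), and (14) yield

$$\mathbb E\|U\boldsymbol\varepsilon\|_\Phi\le\frac\kappa n\,\mathbb E\|U\boldsymbol\varepsilon'\|_\Phi\le\frac1{1-\eta}\Big(\frac{1+\eta}{\sqrt{1-4\eta}}+\eta\Big)\sqrt{\kappa\kappa_0}.$$

Choosing $\eta$ small enough proves (9). ∎

Lemma 2 leads to the main result, which also covers the weighted program.

**Theorem 1.** *Let $\theta\in(0,1)$ and $\lambda\ge1$, and let $\Phi$ be $(\Lambda,\ell)$-regular with $\ell\ge\ell_0(\theta/8)$. Let $\Omega$ have orthonormal columns, and let $S$ be any set of $\kappa$ of its column indices, where*

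$$\kappa\ge(1+\theta)\,\frac{\lambda^2N}{2\Lambda\ell}.\tag{18}$$

*Then all but a fraction $e^{-\theta^2\kappa/128}$ of the sign patterns in $\{\pm1\}^S$ have the following property. For every $\mathbf x$ and every $\mathbf e$ with those signs on $S$, no minimizer of (2) with data (1) has signal part $\mathbf x$.*

*Proof:* Let $U=\Omega_S$. Let $\mathcal G$ be the set of patterns for which the property fails, and assume that it is nonempty.

Take $\boldsymbol\varepsilon^*\in\mathcal G$. Since $\Omega$ is injective, the signal part of a feasible point determines its noise part. Thus some pair $(\mathbf x,\mathbf e)$ with $\operatorname{sgn}\mathbf e_S=\boldsymbol\varepsilon^*$ minimizes (2). Linear programming duality supplies a vector $\mathbf z$ with

$$\|\Phi^T\mathbf z\|_\infty\le\lambda,\qquad U^T\mathbf z=\boldsymbol\varepsilon^*.$$

Whenever $\Phi\mathbf c=U\boldsymbol\varepsilon$, we have $\langle\boldsymbol\varepsilon^*,\boldsymbol\varepsilon\rangle=\langle\mathbf z,\Phi\mathbf c\rangle\le\lambda\|\mathbf c\|_1$. Writing $F(\boldsymbol\varepsilon)$ for the Hamming distance from $\boldsymbol\varepsilon$ to $\mathcal G$, we conclude that

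$$\kappa-2F(\boldsymbol\varepsilon)\le\lambda\|U\boldsymbol\varepsilon\|_\Phi.$$

By Lemma 2 and (18), the right side has mean at most

$$\frac{1+\theta/8}{\sqrt{1+\theta}}\,\kappa\le(1+\theta/8)(1-\theta/4)\kappa\le(1-\theta/8)\kappa.$$

Hence $\mathbb EF\ge\theta\kappa/16$. The bounded differences inequality now gives $\mathbb P(F=0)\le e^{-\theta^2\kappa/128}$. ∎

For a unit-norm tight frame with the RIP of order $\lceil\log^6(N/M)\rceil$, take $\Lambda=N/M$ and $\ell=\log(N/M)$. Theorem 1 then says that JP requires

$$M\ge(2-o(1))\,\kappa\log(N/M)\qquad\text{as }N/M\to\infty.\tag{19}$$

If the RIP is known only at a smaller order $K$, take $\ell=\min\{\log(N/M),K^{1/6}\}$. The correctable fraction $\kappa/M$ still tends to zero whenever both $K$ and $N/M$ tend to infinity.

## IV. Matrices that attain the limit

Multiplying $\Phi$ by $\sqrt\alpha$ has the same effect as taking $\lambda=1/\sqrt\alpha$ in (2), as in [3], but it destroys the RIP normalization. We restore the missing column energy inside a small random subspace, which has little effect on decoding. The analysis follows the Gaussian comparison method of [7, 13]. When $\alpha=1$, the construction is just a slightly rescaled Gaussian matrix.

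**Theorem 2.** *For $\theta,\delta\in(0,1)$ there are $c,C>0$ such that the following holds. Suppose that $N\ge CM$, $\alpha\in(0,1]$, $1\le K\le M$, and*

$$K\log\frac{eN}K\le cM,\qquad1\le\kappa\le\min\Big\{\frac{(1-\theta)M}{2\alpha\log(N/M)},\ cM\Big\}.$$

*There is a random $M\times N$ matrix $\Phi$ such that, for each fixed $\Omega$ with orthonormal columns, the following hold with probability at least $1-e^{-cM}$:*

*(i) $\Phi$ has the RIP of order $K$ with constant $\delta$;*

*(ii) $\Phi\Phi^T\succeq\alpha(N/M)I$;*

*(iii) every $K$-sparse $\mathbf x$ and $\kappa$-sparse $\mathbf e$ form the unique JP solution for their data.*

*Proof:* In this proof $\ell=\log(N/M)$. We take $C$ large and $c$ small in terms of $\theta$ and $\delta$. The hypotheses then force $M\ge1/c$ to be large.

We may assume that $\alpha\ge1/\ell$. Indeed, raising $\alpha$ to $1/\ell$ strengthens (ii), and it preserves the condition on $\kappa$ once $c\le(1-\theta)/2$.

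Set $\eta=\min\{\theta,\delta\}/4$, $\alpha'=(1+\eta)\alpha$, and $r=\lfloor\eta M/100\rfloor$. Let $G,G',G''$ be independent standard Gaussian matrices of sizes $M\times N$, $M\times r$, and $r\times N$. With $V=G'(G'^TG')^{-1/2}$, define

$$\Phi=\sqrt{\frac{\alpha'}M}\,G+\sqrt{\frac{1-\alpha}r}\,VG''.\tag{20}$$

*(i)* Given $V$ and a unit vector $\mathbf x$, the vector $\Phi\mathbf x$ is centered Gaussian. Its covariance has trace $1+\eta\alpha\in[1,1+\delta/4]$ and operator norm at most $3/r$. By Bernstein's inequality, for $t\in(0,1)$ the relative deviation of $\|\Phi\mathbf x\|_2^2$ from its mean exceeds $t$ with probability at most $2e^{-c_0rt^2}$, where $c_0$ is absolute.

The covering argument of [19] needs only this estimate. It gives the RIP of order $K$ and constant $\delta/2$ for $\Phi/\sqrt{1+\eta\alpha}$, except with probability $2e^{-c_1M}$, where $c_1=c_1(\theta,\delta)>0$. This implies (i).

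*(ii)* Write $\Phi=B\widehat G$, where $\widehat G$ stacks $G$ above $G''$ and $BB^T\succeq(\alpha'/M)I$. Except with probability $e^{-M/2}$, the least singular value of $\widehat G$ is at least $\sqrt N-3\sqrt M$. This gives (ii) for large $C$.

*(iii)* Completing $\Omega$ to an orthogonal matrix only adds competitors in (2). The law of $\Phi$ is invariant under orthogonal transformations on the left, so we may take $\Omega=I$.

Fix the signed supports of $\mathbf x$ and $\mathbf e$. They determine the $\ell_1$ subdifferentials $X$ at $\mathbf x$ and $Z$ at $\mathbf e$. A competitor $(\mathbf x+\mathbf h,\mathbf e-\Phi\mathbf h)$ with $\mathbf h\ne0$ increases the objective by at least

$$\max_{\boldsymbol\xi\in X}\langle\boldsymbol\xi,\mathbf h\rangle+\max_{\mathbf z\in Z}\langle\mathbf z,-\Phi\mathbf h\rangle.$$

Put $\mu=\sqrt{M/\alpha'}$. By (20), $\Phi\mathbf h=G\mathbf u+G'\mathbf w$ with $\mathbf u=\mathbf h/\mu$ and some $\mathbf w\in\mathbb R^r$. By homogeneity, it suffices to prove that

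$$\min_{\|(\mathbf u,\mathbf w)\|_2=1}\ \max_{\mathbf z\in Z}\Big\{-\langle\mathbf z,G\mathbf u+G'\mathbf w\rangle+\mu\max_{\boldsymbol\xi\in X}\langle\boldsymbol\xi,\mathbf u\rangle\Big\}>0.\tag{21}$$

Gordon's inequality replaces the first term by $\langle\mathbf g,\mathbf z\rangle+\|\mathbf z\|_2(\langle\mathbf g_1,\mathbf u\rangle+\langle\mathbf g_2,\mathbf w\rangle)$, where $\mathbf g,\mathbf g_1,\mathbf g_2$ are independent standard Gaussian vectors. Call the resulting min–max value $\psi$.

Let $t^2=2(1+\eta)\ell$ and $\rho=\mu/t$. Then

$$\rho^2=\frac M{2(1+\eta)^2\alpha\ell}\le\frac M2,\qquad k:=\|\mathbf e\|_0\le(1-4\eta)(1+\eta)^2\rho^2\le(1-\eta)\rho^2.$$

Choose $z_i=\operatorname{sgn}e_i$ on the support of $\mathbf e$, and $z_i=\sqrt{(\rho^2-k)/(M-k)}\,\operatorname{sgn}g_i$ elsewhere. This vector lies in $Z$ and has norm $\rho$. Consequently

$$\psi\ge\langle\mathbf g,\mathbf z\rangle-\rho H,\qquad H^2:=\operatorname{dist}(-\mathbf g_1,tX)^2+\|\mathbf g_2\|_2^2.$$

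The first term is a $\rho$-Lipschitz function of $\mathbf g$, with mean

$$\sqrt{2(\rho^2-k)(M-k)/\pi}\ge\tfrac12\rho\sqrt{\eta M}.$$

The function $H$ is $1$-Lipschitz. A standard Gaussian variable $g$ satisfies $\mathbb E(|g|-t)_+^2\le e^{-t^2/2}$, so

$$\mathbb EH^2\le K(1+t^2)+Ne^{-t^2/2}+r\le\big(4c+e^{-\eta\ell}+\eta/100\big)M\le\frac{\eta M}{25}.$$

By Gaussian concentration, except with probability $2e^{-\eta M/200}$ we have both $\langle\mathbf g,\mathbf z\rangle\ge0.4\rho\sqrt{\eta M}$ and $H\le0.3\sqrt{\eta M}$. On that event $\psi\ge0.1\rho\sqrt{\eta M}$. Gordon's inequality therefore shows that (21) fails with probability at most $4e^{-\eta M/200}$.

There are at most $(2eN/K)^K(2eM/\kappa)^\kappa$ pairs of signed supports. For small $c$ this is at most $e^{\eta M/400}$, and a union bound proves (iii). Decreasing $c$ once more makes the total failure probability at most $e^{-cM}$. ∎

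The two theorems meet. Fix $\delta\in(0,1)$. Let $\kappa^*$ be the largest $\kappa$ for which some matrix satisfies (i), (ii), and (iii) of Theorem 2 with $\Omega=I$.

**Corollary 1.** *Let $N/M\to\infty$, with $\log^6(N/M)\le K\le M$, $K\log(eN/K)=o(M)$, and $\alpha\in(0,1]$. If $\alpha\log(N/M)\to\infty$, then*

$$\kappa^*=(1+o(1))\,\frac M{2\alpha\log(N/M)}.$$

*If $\alpha\log(N/M)$ remains bounded, then $\kappa^*=\Theta(M)$.*

*Proof:* Both lower bounds on $\kappa^*$ follow from Theorem 2, and $\kappa^*\le M$ is trivial. For the remaining bound, apply Theorem 1 with $\lambda=1$, $\Lambda=\alpha N/M$, and $\ell=\log\Lambda$. Here $\lceil\ell^6\rceil\le K$. Moreover $\ell=(1+o(1))\log(N/M)$, because eventually $\alpha\ge1/\log(N/M)$. Finally, let $\theta\to0$. ∎

## V. Discussion

For well-conditioned restricted isometries of at least polylogarithmic order, the logarithmic cost per error in (3) cannot be removed. A designed restricted isometry does let JP correct a constant fraction of errors, so that $M=O(K\log(eN/K)+\kappa)$ suffices. In the regime of Corollary 1, however, its least singular value must fall below that of a tight frame by a factor of order $\sqrt{\log(N/M)}$. Likewise, (18) shows that the weight used in [3] has the smallest possible order for correcting a constant fraction of errors with any of the tight frames covered by (19).

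It is suggested in [1] that measurements can be saved by restricting $\Omega$ to the hum frequency and its harmonics. Since (19) holds even when $L=\kappa$, this restriction cannot improve the leading term $2\kappa\log(N/M)$ for those frames. When the noise subspace is known and small, it should be projected out before decoding.

Lemma 2 also applies to dense noise. Let $\Phi$ be a unit-norm tight frame with $N/M$ large. Suppose it has the RIP of order $2K\ge\log^6(N/M)$ with $\delta\le\sqrt2-1$. Let $\widehat{\mathbf x}$ minimize $\|\mathbf x'\|_1$ subject to $\Phi\mathbf x'=\Phi\mathbf x+\mathbf n$, where $\mathbf x$ is $K$-sparse. Then $\|\widehat{\mathbf x}\|_1\le\|\mathbf x\|_1+\|\mathbf n\|_\Phi$, and the robust null space property [4, Theorems 4.25 and 6.13] gives

$$\|\widehat{\mathbf x}-\mathbf x\|_2\le C\big(\|\mathbf n\|_2+\|\mathbf n\|_\Phi/\sqrt K\big).$$

If $\mathbf n$ has a rotation-invariant law, apply Lemma 2 with $\kappa=M$ and a uniformly random orthogonal $U$. This yields

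$$\mathbb E\|\widehat{\mathbf x}-\mathbf x\|_2\le C'\Big(1+\sqrt{\frac M{K\log(N/M)}}\Big)\,\mathbb E\|\mathbf n\|_2.$$

For such noise, the stability of noise-blind decoding proved for Gaussian matrices in [9] thus extends, in expectation, to all of these frames with $M=O(K\log(N/M))$.

Some questions remain. Theorem 1 rules out exact recovery but does not bound the size of the resulting error. The constant $\ell_0(\theta)$ in our proof is large, so the threshold is asymptotic and is not a numerical prediction at moderate $N/M$. Finally, we have not optimized the exponent $6$ in (6), and we do not know the smallest RIP order that forces (19).
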